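# Private Coordinated Online Learning

Claude

*Autonomous unpublished manuscript*

## The Minimax Regret of Every Task Structure

**Abstract.** We consider $K$ online learners whose scalar tasks are tied together by a known set $S^*$. We ask how much they can gain from coordination when the *entire* loss history of each learner must remain $\varepsilon$-differentially private, even from the coordinator. For arbitrary convex Lipschitz losses fixed in advance, we determine the minimax regret up to factors polylogarithmic in the horizon, for every $S^*$, every vector of task counts and every $\varepsilon\le1$. It is the cost of the best split of $S^*$ into a shared part, charged its Gaussian width divided by $\varepsilon$, and a personal part, charged its weighted $\ell_1$ size. In particular, privacy never costs more than a factor $\tilde O(1/\varepsilon)$ over the best centralized non-private algorithm, however long the histories are and however much the tasks disagree. This last bound also holds when the counts are unknown. In our protocol, a learner's reports depend on its own losses only, whereas the lower bound covers all interactive protocols.

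## 1 Introduction

Related learning tasks often belong to different people, who want the benefit of each other's data without disclosing their own. Hirnschall et al. (2017) proposed a framework in which each task has its own online learner, and a coordinator exploits the fact that the joint comparator lies in a known set $S^*$. Their CoOL algorithm has regret $O(\sqrt{TK})$ over $T$ rounds. This bound does not depend on $S^*$, and independent learners attain it too. They also suggested, without analysis, that noisy coordination could protect the learners from one another.

Independent learning is already perfectly private. The question is therefore *how much of the benefit of coordination survives privacy*. We answer it for every $S^*$.

### 1.1 Motivating applications

**Personal devices.** A wearable device interacts with one user many times, so the unit of privacy should be the user's whole history. A history of $n$ losses can move a cumulative gradient by $n$, while the regret of learning alone is only $\sqrt n$. Noise at the former scale erases the gain from coordination as $n$ grows. For instance, the bounds of Bietti et al. (2022) favor purely local learning once $n$ is large.

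**Switching costs in a marketplace.** The costs of persuading users to switch between items form a hemimetric, with one scalar task per pair of items. If different parties hold the data for different pairs, we would like to exploit clusters of similar items without exposing any party's data.

### 1.2 Our Approach

**Exploit locally, report the remainder.** A learner whose losses have a strong trend can profit from that trend by itself. We construct a filter that does so at all time scales, at essentially no cost against any comparator. The remaining surrogate losses have cumulative slope $\tilde O(\sqrt{|I|})$ on every time interval $I$, as a random walk would. Noise of size $\tilde O(\sqrt n/\varepsilon)$ then hides the whole history.

**Report functions.** Gradients at the played points would be correlated with the privacy noise, so the learners report whole surrogate functions. This is affordable because the filter preserves a monotonicity property of convex losses.

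**From protocols to covers.** Conversely, every private protocol yields small covers of $S^*$ at all scales. Chaining these covers produces the decomposition that our protocol uses.

### 1.3 Main Contributions

Theorem 1 characterizes the private minimax regret by one geometric quantity. Theorem 2 shows that the price of privacy is $\tilde O(1/\varepsilon)$ even when nothing is known about the task counts. We evaluate the characterization for shared and monotone parameters, and bound it for clustered hemimetrics.

## 2 Preliminaries

### 2.1 The Model and Protocol

**Tasks and learners.** In round $t\in[T]$, where $T\ge2$, a task $z^t\in[K]$ is announced. Its learner predicts $w^t\in[0,1]$ and then observes a convex, 1-Lipschitz loss $l^t:[0,1]\to\mathbb R$. The tasks and losses are arbitrary but fixed in advance.

Tasks are scalar, as in the experiments of Hirnschall et al. Unlike them, we let a learner see its own loss function, and not only a gradient.

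**Order of task instances.** Task $z$ occurs $n_z\geq1$ times. Except in Section 4.2, the counts $\mathbf n=(n_z)$ are known. The order is not known in advance.

**Communication.** Between rounds, the learners and a coordinator may post any finite number of messages on a public board. A message may depend on earlier messages, the tasks announced so far, and the sender's own past losses and private coins. Predictions may depend on the same information and are not posted. The coordinator sees no losses.

**Privacy.** Let $0<\varepsilon\le1$, and let $\Pi$ be the complete transcript of the board. Two inputs are neighbors if they have the same order of tasks and their losses differ only in the rounds of one task. A protocol is *$\varepsilon$-private* if, for all neighbors and all events $E$,
$$\Pr[\Pi\in E]\le e^{\varepsilon}\,{\Pr}'[\Pi\in E].$$
This is pure local differential privacy, with a whole task as the unit.

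### 2.2 Relationship of the tasks

The structure is any nonempty set $S^*\subseteq[0,1]^K$. It need not be convex. For independent standard Gaussians $\gamma_z$, put
$$G_{\mathbf n}(A)=\mathbf E\sup_{a\in A}\sum_z\sqrt{n_z}\,\gamma_za_z,\qquad \|x\|_{\mathbf n}=\sum_z\sqrt{n_z}\,|x_z|.$$
Our complexity measure is
$$\Gamma_\varepsilon(S^*,\mathbf n)=\inf_{A\subseteq[0,1]^K}\Big\{\frac{G_{\mathbf n}(A)}{\varepsilon}+\sup_{w\in S^*}\inf_{a\in A}\|w-a\|_{\mathbf n}\Big\}.\tag{1}$$
The nonempty set $A$ is the part that is learned jointly, and the deviation from $A$ is learned alone. By passing to nets, we may restrict the infimum to finite $A$.

### 2.3 Objective

The regret of a protocol is the supremum, over inputs and $w^*\in S^*$, of
$$\mathbf E\sum_{t=1}^T\big(l^t(w^t)-l^t(w^*_{z^t})\big).$$
Let $R_\varepsilon(S^*,\mathbf n)$ be its infimum over $\varepsilon$-private protocols. Let $R_\infty(S^*,\mathbf n)$ be its infimum over centralized algorithms that see all past losses. We write $R_\varepsilon(S^*,T)$ and $R_\infty(S^*,T)$ when only $T$ is known and the counts are arbitrary, possibly zero.

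Throughout, $M$ is the least power of two with $M\ge T$, and $L=1+\log_2M$. The letters $c,C$ denote positive absolute constants. A dyadic interval is a set $\{(i-1)2^h+1,\dots,i2^h\}$.

## 3 Methodology

### 3.1 Specification of the Online Learner

Fix a learner with at most $n\le T$ instances, indexed by $s$.

**A filter for one binary decision.** Suppose that decision $b\in\{0,1\}$ costs $bg_s$, where $|g_s|\le1$. For $x=(x_0,x_1)$, define
$$\Psi_{\eta,\lambda}(x)_b=-\frac1\eta\log\big(e^{-\eta x_b}+e^{-\eta(x_{1-b}+\lambda)}\big).$$
This is a soft minimum between following $b$ and overruling it at price $\lambda$.

Let $\Lambda$ be the least power of two with $e^\Lambda\ge64T^2$, and let $m\ge0$ be least with $\Lambda4^m\ge n$. Both $\Lambda$ and $m$ are $O(L)$. Level $k\in\{0,\dots,m\}$ cuts time into consecutive blocks of length $\Lambda4^k$ and uses
$$\eta_k=2^{-k-3},\qquad \lambda_k(r)=\Lambda/\eta_k+4\eta_kr\le9\Lambda2^k\quad(0\le r\le\Lambda4^k).$$

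Start from $y_s^{-1}=(0,g_s)$ and $p^{-1}_{s,b}=b$. Suppose that $s$ is step $r$ of its level-$k$ block, and let $x(r)$ be the sum of $y^{k-1}$ over the first $r$ steps of that block. Define
$$\begin{aligned}
y_s^k&=\Psi_{\eta_k,\lambda_k(r)}(x(r))-\Psi_{\eta_k,\lambda_k(r-1)}(x(r-1)),\\
q^k_{s,b}&=\big(1+e^{\eta_k(x(r-1)_{1-b}+\lambda_k(r-1)-x(r-1)_b)}\big)^{-1},\\
p^k_{s,b}&=(1-q^k_{s,b})\,p^{k-1}_{s,b}+q^k_{s,b}\,p^{k-1}_{s,1-b}.
\end{aligned}$$
Given advice $b$, the filter puts weight $p^m_{s,b}$ on decision 1 and charges the advice $y^m_{s,b}$. The weight depends only on $g_1,\dots,g_{s-1}$.

**Convex losses.** Let $\hat l_s$ be the linear interpolant of $l_s$ on the grid $\{0,1/M,\dots,1\}$, and let $g_s(u)$ be its slope at $u$. We identify functions that are constant on the grid cells with vectors in $\mathbb R^M$. The learner runs one filter per cell, with input $g_s(u)$. Given advice $a\in[0,1]$, its prediction and surrogate loss are
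$$w_s(a)=\int_0^1p^m_{s,\mathbf 1\{u\le a\}}(u)\,du,\qquad \tilde l_s(a)=l_s(0)+\int_0^1y^m_{s,\mathbf 1\{u\le a\}}(u)\,du.\tag{2}$$
The function $\tilde l_s$ has slope $\tilde g_s=y^m_{s,1}-y^m_{s,0}$. It does not depend on any advice actually received.

**Reports.** Write $f\in\mathbb R^M$ as $\sum_j(f_j-f_{j-1})\mathbf 1_{\{j,\dots,M\}}$, with $f_0=0$. Split each suffix into at most $L$ dyadic intervals $J$. This gives a representation $f=\sum_J\mathrm{enc}(f)_J\mathbf 1_J$, and by the triangle inequality
$$\|\mathrm{enc}(f)\|_2\le\sqrt L\,\big(\|f\|_\infty+\mathrm{TV}(f)\big),\qquad \mathrm{TV}(f)=\sum_{j\ge2}|f_j-f_{j-1}|.\tag{3}$$

When a dyadic time interval $I\subseteq[n]$ ends, the learner posts $\mathrm{enc}(\sum_{s\in I}\tilde g_s)$ with independent $N(0,\sigma^2)$ noise on each coefficient. Here
$$\sigma=C_1L^3\sqrt n/\varepsilon$$
for a large absolute constant $C_1$. We call these the *Gaussian reports*. To obtain pure privacy, the learner actually uses the sampler of Lemma 4, whose output is within total variation distance $T^{-2}$ of them.

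### 3.2 Private Coordination

The coordinator fixes a finite set $A$ that nearly attains (1). Let $\tau_z$ be the number of past instances of task $z$. In round $t$, the coordinator proceeds as follows.

1. For each $z$, split $[\tau_z]$ into at most $L$ dyadic intervals and add up their reports. Add fresh pure-noise reports to bring the number of terms to exactly $L$.
2. Decode the sum as a slope, and integrate it from $0$ to obtain $\hat F_z:[0,1]\to\mathbb R$.
3. Let $\Xi_z$ be a sum of $n_z-\tau_z$ fresh Laplace variables with density $\frac14e^{-|\xi|/2}$.
4. Post $a^t\in\arg\min_{a\in A}\sum_z\big(\hat F_z(a_z)+\Xi_za_z\big)$.

The active learner predicts according to (2), with advice $a^t_{z^t}$.

### 3.3 Remarks

The advice does not converge to the best comparator in general. It only needs to be good on the surrogate losses. Step 4 minimizes a separable, possibly non-convex function over $A$, and we make no claim of computational efficiency for general $S^*$.

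## 4 Theoretical Guarantees

All proofs are in the appendix.

### 4.1 Generic Bounds

**Theorem 1.** *For every $S^*$, every $\mathbf n$ and every $\varepsilon\in(0,1]$,*
$$cL^{-3/2}\,\Gamma_\varepsilon(S^*,\mathbf n)-1\;\le\;R_\varepsilon(S^*,\mathbf n)\;\le\;CL^4\,\Gamma_\varepsilon(S^*,\mathbf n)+4.$$
*The protocol of Section 3 attains the upper bound. The lower bound holds for every fixed order of the tasks, even if that order is known.*

The lower bound uses absolute losses with labels that are i.i.d. within each task. Thus, up to logarithms, adversarial losses are no harder than stochastic ones, and letting reports depend on other learners' messages does not help.

With equal counts $n_z=n$, we have $\Gamma_\varepsilon(S^*,\mathbf n)=\sqrt n\,\Gamma_\varepsilon(S^*,\mathbf 1)$. So the relative benefit of private coordination does not fade as the histories grow, apart from logarithmic factors.

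Taking $A$ to be one point gives the rate $\sqrt{TK}$ of independent learning. Taking $A=S^*$ gives the following bound.

**Corollary 1.** $R_\varepsilon(S^*,\mathbf n)\le C\varepsilon^{-1}L^{9/2}R_\infty(S^*,\mathbf n)+4$.

### 4.2 Bounds for Unknown Task Counts

**Theorem 2.** *For every $S^*$, every $T\geq2$ and every $\varepsilon\in(0,1]$,*
$$R_\varepsilon(S^*,T)\le C\varepsilon^{-1}L^7\big(R_\infty(S^*,T)+1\big).$$

### 4.3 Bounds for Specific Settings

**Corollary 2 (Shared and monotone parameters).** *Let $n_1\ge\dots\ge n_K$. Let $S^*$ consist of the constant vectors, or of the vectors that are nondecreasing along a fixed ordering of the tasks. Then, up to absolute constants,*
$$\Gamma_\varepsilon(S^*,\mathbf n)\asymp\sum_{z\le\varepsilon^{-2}}\sqrt{n_z}+\frac1\varepsilon\Big(\sum_{z>\varepsilon^{-2}}n_z\Big)^{1/2}.$$

The $\varepsilon^{-2}$ busiest tasks should therefore learn alone, and the others should coordinate. With equal counts, the rate is $\sqrt T\min\{1/\varepsilon,\sqrt K\}$. A shared parameter has non-private regret $O(\sqrt T)$, so the factor $1/\varepsilon$ in Corollary 1 and Theorem 2 is necessary up to logarithms.

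**Corollary 3 (Clustered hemimetrics).** *Let the tasks be the ordered pairs of distinct items among $q$ items. Let $S^*$ consist of the 1-bounded hemimetrics that admit some partition into at most $k$ clusters with within-cluster distances at most $\delta$. Then*
$$\Gamma_\varepsilon(S^*,\mathbf n)\le\sqrt T\,\Big(\varepsilon^{-1}\sqrt{2(q\log k+k^2)}+2\delta q\Big).$$

For comparison, the bound for independent learning is of order $q\sqrt T$.

**Several parameters per task.** Suppose that each task has parameters in $[0,1]^d$, and that each loss is a sum of convex 1-Lipschitz functions of single coordinates. This includes linear losses. Let $S^*_i$ be the projection of $S^*$ onto the $i$-th coordinates of the tasks. We can run one protocol per coordinate with privacy $\varepsilon/d$, and apply the lower bound to any one coordinate. Hence Theorem 1 holds with $\max_i\Gamma_\varepsilon(S^*_i,\mathbf n)$ in place of $\Gamma_\varepsilon$, and with its upper bound multiplied by $d^2$.

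## 5 Related Work

**Private online learning.** Jain et al. (2012), Agarwal & Singh (2017) and Asi et al. (2024) protect a single loss. So do Achddou et al. (2024), in a multi-task setting with linear losses. For experts, the additive cost of this protection was recently reduced to a polylogarithm divided by $\varepsilon$ (arXiv:2612.28113). Protecting $n$ losses through group privacy replaces $\varepsilon$ by $\varepsilon/n$, which makes that term linear in $n$.

**User-level privacy and personalization.** Levy et al. (2021), Acharya et al. (2023) and Kent et al. (2024) obtain a $\sqrt n$ saving from concentration, when users draw i.i.d. samples from a common distribution. Our filter creates this concentration for arbitrary sequences. Hu et al. (2021), Bietti et al. (2022) and Aliakbarpour et al. (2024) study private personalization with a trusted server, in batch or stochastic settings. None of these works gives a rate for every task structure.

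**Characterizations.** Edmonds et al. (2020) characterize non-interactive locally private agnostic learning, with one i.i.d. example per user, by factorization norms. For $\varepsilon=1$ and $n_z=1$, the quantity (1) is equivalent to Rademacher complexity, by the theorem of Bednorz & Latała (2014). We do not use that theorem. Our result shows that privacy reweights the two terms of its decomposition.

**Techniques.** Each level of our filter is a two-expert algorithm with almost no regret to a favored expert, in the spirit of Even-Dar et al. (2008), Kapralov & Panigrahy (2011) and Sani et al. (2014). Kapralov & Panigrahy also stack such algorithms across time scales. The new step is to show that the surrogate losses, as functions of the advice, have small variation at all time scales (Lemma 2).

We also use tree aggregation (Dwork et al., 2010; Chan et al., 2011), noise padding (Agarwal & Singh, 2017) and random playout (Rakhlin et al., 2012). Lemma 4 is an online counterpart of the conversion to pure local privacy by Bun et al. (2018). The lower bound combines the contraction argument of Duchi et al. (2013) with the truncated distances and chaining decomposition of Talagrand (2014).

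## 6 Conclusions

For scalar tasks, the value of private coordination is given by the split (1), and every structure retains its non-private rate up to a factor $\tilde O(1/\varepsilon)$. Our results do not cover non-separable losses in several dimensions, gradient-only feedback, or adversaries that react to the board.

## A Outline of the Supplement

Appendix B lists the known facts that we use, and Appendix C analyzes one learner. Appendices D and E prove Theorem 1. Appendix F proves Theorem 2, and Appendix G proves the corollaries.

## B Preliminaries

**Gaussian processes.** If centered Gaussian processes satisfy $\mathbf E(X_a-X_{a'})^2\le\mathbf E(Y_a-Y_{a'})^2$ for all $a,a'$, then $\mathbf E\max X\le\mathbf E\max Y$ (Sudakov–Fernique). The expected maximum of $N$ centered Gaussians with variance at most $\sigma^2$ is at most $\sigma\sqrt{2\log N}$.

**Rectangle property.** Each message uses the private information of one party only. The likelihood of a transcript is therefore a product with one factor per party. When the tasks' data are independent, this has two consequences.

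- The density of $\Pi$ is a product in which the data distribution of task $z$ enters only the $z$-th factor.
- The conditional law of learner $z$'s data and coins given $\Pi$ does not depend on the other tasks' data distributions.

**Sequential complexity.** For finite $A\subseteq[0,1]^K$, let
$$\mathfrak R_N(A)=\sup\,\mathbf E\max_{a\in A}\sum_{i\le N}r_i\,a_{z_i}.$$
Here the $r_i$ are independent uniform signs, and the supremum is over rules that choose $z_i$ from $r_1,\dots,r_{i-1}$.

Consider a game with $N\geq2$ moves. In each move, a player chooses a distribution on $A$. An adversary then chooses $z$ and a function $f$ from a compact family of $B$-Lipschitz functions, and the player pays $\mathbf Ef(a_z)$. By the symmetrization theorem and Lipschitz contraction lemma of Rakhlin et al. (2015), the minimax regret against $A$ is at most
$$CB\log^{3/2}(N)\,\big(\mathfrak R_N(A)+1\big).\tag{4}$$
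Their contraction lemma assumes $\mathfrak R_N(A)\ge1$. Adjoining the shifts of $A$ by $\pm\sqrt{2/N}\,\mathbf 1$ and rescaling ensures this, and accounts for the "$+1$". Only Theorem 2 uses (4).

## C Lemmas

**Lemma 1.** *For all $s,\tau\le n$ and $b\in\{0,1\}$, the filter satisfies*
$$|y^m_{s,1}-y^m_{s,0}|\le2,\qquad p^m_{s,b}\,g_s\le y^m_{s,b},\qquad \sum_{s\le\tau}y^m_{s,b}\le b\sum_{s\le\tau}g_s+\frac1T.$$

*Proof.* Write $y=y_s^{k-1}$, $\eta=\eta_k$ and $q=q^k_{s,b}$. The definitions give
$$y^k_{s,b}=-\frac1\eta\log\big((1-q)e^{-\eta y_b}+qe^{-\eta(y_{1-b}+4\eta)}\big)\in[\min y,\ \max y+4\eta].$$
So level $k$ widens the gap between the two coordinates by at most $4\eta_k$. Since $\sum_k4\eta_k\le1$, the gap is at most 2 at every level.

Put $h=y_{1-b}-y_b$, so that $|h|\le2$ and $|\eta h|\le1/4$. The inequality $e^{x-x^2}\le1+x$ for $x\ge-1/2$ gives $e^{-\eta h-4\eta^2}\le1-\eta h$. Hence
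$$y^k_{s,b}\ge y_b-\frac1\eta\log(1-q\eta h)\ge(1-q)y_b+qy_{1-b}.$$
The second claim follows by induction on $k$.

Over the first $r$ steps of a block, the $b$-th coordinates of $y^k$ sum to
$$\Psi_{\eta_k,\lambda_k(r)}(x(r))_b-\Psi_{\eta_k,\lambda_k(0)}(0)_b\le x(r)_b+e^{-\Lambda}/\eta_k.$$
Level $k$ has at most $4^{m-k}$ blocks, and $4^m\le4n$. The total excess is thus at most $e^{-\Lambda}\sum_k4^{m-k}2^{k+3}\le64ne^{-\Lambda}\le1/T$. ∎

**Lemma 2.** *For every dyadic $I\subseteq[n]$, the vector $f=\sum_{s\in I}\tilde g_s$ satisfies*
$$\|f\|_\infty\le37\sqrt{\Lambda|I|},\qquad \mathrm{TV}(f)\le148(m+1)\sqrt{\Lambda|I|}.$$

*Proof.* **Step 1: The gap map.** The difference $\Psi_{\eta,\lambda}(x)_1-\Psi_{\eta,\lambda}(x)_0$ is a function $\psi(X,\lambda)$ of $X=x_1-x_0$. It satisfies $\psi(0,\lambda)=0$ and $|\psi|\le\lambda$. With $\theta^\pm=(1+e^{-\eta(X\pm\lambda)})^{-1}$, differentiation gives
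$$\partial_X\psi=\theta^+-\theta^-\in[0,1],\qquad \partial_\lambda\psi=\theta^++\theta^--1.\tag{5}$$

**Step 2: Monotonicity.** Let $g^i_s=y^i_{s,1}-y^i_{s,0}$. We claim that the sum of $g^i_s(u)$ over any time interval that starts at the beginning of a level-$i$ block is nondecreasing in $u$.

For $i=-1$, this holds for every interval, by convexity of the losses. For $i\ge0$, the sum telescopes, block by block, into terms $\psi(X(u),\lambda)$. Each $X$ is a sum of $g^{i-1}$ from the beginning of a level-$i$ block, which also begins a block of the level below. So $X$ is nondecreasing by induction, and $\psi(X(u),\lambda)$ is nondecreasing by (5).

**Step 3: The level of $I$.** Put $B=\sqrt{\Lambda|I|}$ and $\Delta_i=\sum_{s\in I}g^i_s$.

If $|I|\le\Lambda$, set $k=-1$. Then $\Delta_k$ is monotone and bounded by $|I|\le B$.

Otherwise, let $k$ be least with $\Lambda4^k\ge|I|$. The dyadic interval $I$ lies within one level-$k$ block. By Step 2, $\Delta_k$ is a difference of two monotone functions, each bounded by $9\Lambda2^k\le18B$.

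In both cases,
$$\|\Delta_k\|_\infty\le36B,\qquad \mathrm{TV}(\Delta_k)\le72B,\qquad \sum_{i>k}4\eta_i|I|\le2^{-k-1}|I|\le B.$$

**Step 4: Higher levels.** For $i>k$, the interval $I$ lies within one level-$i$ block. Thus
$$\Delta_i=\psi(X',\lambda+4\eta_i|I|)-\psi(X,\lambda),\qquad X'-X=\Delta_{i-1},$$
where $X$ and $X'$ are nondecreasing in $u$. Integrating (5) along the segment between the two arguments gives
$$\Delta_i=(\alpha^+-\alpha^-)\Delta_{i-1}+4\eta_i|I|(\alpha^++\alpha^--1).$$
Here $\alpha^\pm(u)\in[0,1]$ are the averages of $\theta^\pm$ along the segment. They are nondecreasing in $u$, because every convex combination of $X$ and $X'$ is. So both $\alpha^+-\alpha^-$ and $\alpha^++\alpha^--1$ are bounded by 1 and have variation at most 2. Therefore
$$\begin{aligned}
\|\Delta_i\|_\infty&\le\|\Delta_{i-1}\|_\infty+4\eta_i|I|,\\
\mathrm{TV}(\Delta_i)&\le\mathrm{TV}(\Delta_{i-1})+2\|\Delta_{i-1}\|_\infty+8\eta_i|I|.
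\end{aligned}$$
Summing gives $\|\Delta_i\|_\infty\le37B$ for all $i\geq k$, and $\mathrm{TV}(\Delta_m)\le74B+74(m+1)B$. ∎

**Lemma 3.** *Each $\tilde l_s$ is 2-Lipschitz. For $\tau\le n$, the sum $\sum_{s\le\tau}\tilde l_s$ is $C\sqrt{Ln}$-Lipschitz. For all $a\in[0,1]$,*
$$l_s(w_s(a))\le\tilde l_s(a),\qquad \sum_{s\le\tau}\tilde l_s(a)\le\sum_{s\le\tau}l_s(a)+\frac{\tau+1}T.$$

*Proof.* The first claim is part of Lemma 1. The second follows from Lemma 2, since $[\tau]$ is a union of dyadic intervals of distinct lengths.

We have $l_s\le\hat l_s\le l_s+1/T$. Let $p:[0,1]\to[0,1]$ have integral $w$. Since $g_s$ is nondecreasing, $\int_0^wg_s\le\int_0^1pg_s$. Taking $p$ from (2) and using Lemma 1 gives $\hat l_s(w_s(a))\le\tilde l_s(a)$.

Finally, integrating the last inequality of Lemma 1 over $u$ gives $\sum_{s\le\tau}\tilde l_s(a)\le\sum_{s\le\tau}\hat l_s(a)+1/T$. ∎

**Lemma 4.** *Let $\beta=1+\sqrt{2\log(4NT^2)}$ and $\rho=\varepsilon/(8\beta)$. There is an online sampler that turns any $\mu_1,\dots,\mu_N$ with $\|\mu\|_2\le\rho$ into $Y_1,\dots,Y_N$ such that:*

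1. *the output densities for any two such inputs are within a factor $e^\varepsilon$;*
2. *the law of $Y$ is within total variation distance $T^{-2}$ of $N(\mu,\mathrm{Id})$.*

*Proof.* Let $\chi$ clip to $[-\beta,\beta]$, and put $\kappa_i=\log\mathbf Ee^{\mu_i\chi(\gamma)}$. By symmetry, $0\le\kappa_i\le\mu_i^2/2$.

Start with $\Theta=0$. While $|\Theta|\le\varepsilon/4$, draw $Y_i$ with density $e^{\mu_i\chi(y)-\kappa_i}$ relative to $N(0,1)$, and add $\mu_i\chi(Y_i)-\kappa_i$ to $\Theta$. Once $|\Theta|>\varepsilon/4$, draw all remaining outputs from $N(0,1)$.

Each increment has absolute value at most $2\rho\beta=\varepsilon/4$. The output density relative to $N(0,\mathrm{Id})$ is therefore $e^\Theta\in[e^{-\varepsilon/2},e^{\varepsilon/2}]$. This proves the first claim.

Now consider the outputs $Y=\mu+\gamma$ for which $|\gamma_i|\le\beta-1$ and $|\sum_{j\le i}\mu_j\gamma_j|\le\rho(\beta-1)$ for all $i$. Under $N(\mu,\mathrm{Id})$, they have probability at least $1-4Ne^{-(\beta-1)^2/2}=1-T^{-2}$. On these outputs nothing is clipped, and $|\Theta|\le\rho(\beta-1)+\rho^2\le\varepsilon/8$ throughout. Since $\kappa_i\le\mu_i^2/2$, the sampler's density there is at least that of $N(\mu,\mathrm{Id})$. This proves the second claim. ∎

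## D Proof of Theorem 1: Upper Bound

**Step 1: Privacy.** The dyadic intervals in $[n]$ have total length at most $Ln$. By (3) and Lemma 2, the squares of all the coefficients that a learner reports sum to at most $CL^5n$. There are at most $8T^2$ coefficients. For large $C_1$, they satisfy the hypothesis of Lemma 4 after division by $\sigma$, and the learner posts $\sigma Y$.

Reports depend only on the sender's losses and coins, and the advice is computed from the reports. So the protocol is $\varepsilon$-private.

Replacing all reports by Gaussian reports changes the law of the execution by at most $KT^{-2}\le1/T$ in total variation. This changes the expected regret by at most 2. We assume Gaussian reports from now on.

**Step 2: The noise.** The function $F_t(a)=\sum_{s\le t}\tilde l^s(a_{z^s})$ is deterministic. In round $t$, the sum $\sum_z\hat F_z(a_z)$ equals $F_{t-1}(a)+Z(a)$ up to a constant, where $Z(a)=\sum_zZ_z(a_z)$ is a centered Gaussian process. Because of the padding, the law of $Z$ does not depend on $t$.

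The $Z_z$ are independent. At each point, the slope of $Z_z$ is a sum of $L^2$ independent noise terms, so its standard deviation is $C_1L^4\sqrt{n_z}/\varepsilon$. By Minkowski's inequality,
$$\mathbf E\big(Z(a)-Z(a')\big)^2\le(C_1L^4/\varepsilon)^2\sum_zn_z(a_z-a'_z)^2.$$
Sudakov–Fernique gives $\mathbf E\max_A(-Z)\le C_1L^4G_{\mathbf n}(A)/\varepsilon$.

**Step 3: One round.** Let $\xi_1,\dots,\xi_T$ be independent with density $\varrho(\xi)=\frac14e^{-|\xi|/2}$. Define
$$\Phi_t=\mathbf E\min_{a\in A}\Big(F_t(a)+Z(a)+\sum_{s>t}\xi_sa_{z^s}\Big).$$
We show that $\mathbf E\,\tilde l^t(a^t_z)\le\Phi_t-\Phi_{t-1}$, where $z=z^t$.

Condition on $H(a)=F_{t-1}(a)+Z(a)+\sum_{s>t}\xi_sa_{z^s}$. The advice is distributed as a minimizer $a(\xi)$ of $H(a)+\xi a_z$, with $\xi=\xi_t$. Let $a'$ minimize $H(a)+\tilde l^t(a_z)$, and put
$$h(\xi)=H(a')+\xi a'_z-\min_{a\in A}\big(H(a)+\xi a_z\big).$$
This function is nonnegative, convex and piecewise linear, and $h'(\xi)=a'_z-a(\xi)_z$ almost everywhere. Integrating by parts on both sides of a minimizer of $h$ gives
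$$\int|h'|\varrho\le\int h|\varrho'|=\tfrac12\mathbf Eh.$$
Since $\tilde l^t$ is 2-Lipschitz,
$$\mathbf E_\xi\,\tilde l^t(a(\xi)_z)\le\tilde l^t(a'_z)+\mathbf Eh=\min_a\big(H(a)+\tilde l^t(a_z)\big)-\mathbf E_\xi\min_a\big(H(a)+\xi a_z\big).$$
Averaging over $H$ proves the claim.

**Step 4: Combination.** We have $\Phi_T\le\min_AF_T$.

To bound $\Phi_0$, write $\xi_s=\sqrt{8E_s}\,\gamma_s$ with independent standard exponentials $E_s$. Given the $E_s$, Sudakov–Fernique bounds the expected maximum of the Laplace terms by $\sqrt{8\max_sE_s}\,G_{\mathbf n}(A)$. This has mean at most $C\sqrt L\,G_{\mathbf n}(A)$. Together with Step 2, we get $-\Phi_0\le CL^4G_{\mathbf n}(A)/\varepsilon$.

By Lemma 3 and Step 3,
$$\mathbf E\sum_tl^t(w^t)\le\min_AF_T+CL^4G_{\mathbf n}(A)/\varepsilon.$$
For every $a\in A$ and $w^*\in S^*$, Lemma 3 also gives
$$F_T(a)\le F_T(w^*)+C\sqrt L\,\|w^*-a\|_{\mathbf n}\le\sum_tl^t(w^*_{z^t})+2+C\sqrt L\,\|w^*-a\|_{\mathbf n}.$$
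Adding the 2 from Step 1 and optimizing over $A$ completes the proof. ∎

## E Proof of Theorem 1: Lower Bound

**Preparation.** Fix an order of the tasks and an $\varepsilon$-private protocol with regret $R$. Let $V=\{(\sqrt{n_z}w_z)_z:w\in S^*\}$. For $s>0$, define
$$\varphi_s(v,v')=\sum_z\min\{(v_z-v'_z)^2/s^2,\,1\}.$$
Its square root is a metric. Put
$$p=2\log T,\qquad \bar R=42000\sqrt p\,(R+1),\qquad B(s)=\bar R/s.$$

**Lemma 5.** *Let $s\le T$ and $\bar v\in V$. The set $U=\{v\in V:\varphi_{8s}(v,\bar v)\le B(8s)\}$ is covered by at most $e^{\varepsilon^2B(s)}$ sets of the form $\{v:\varphi_s(v,v')\le B(s)\}$ with $v'\in V$.*

*Proof.* Let $\nu=8s\sqrt p$. For $v\in\mathbb R^K$, let $P_v$ be the law of the execution on the losses $l^t(w)=|w-y^t|$, with independent labels $y^t\sim N(v_{z^t}/\sqrt{n_{z^t}},\nu^2)$. Let $v^{(z)}$ be $v$ with its $z$-th coordinate replaced by $\bar v_z$.

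**Step 1: The predictions are accurate.** The function $h(x)=\mathbf E|x+\gamma|-\mathbf E|\gamma|$ is even and convex. Its second derivative is twice the Gaussian density, so $h(x)\ge\min\{x^2,1\}/5$.

Let $v\in V$ correspond to $w^*\in S^*$. Under $P_v$, the expected regret against $w^*$ is $\sum_t\nu\,\mathbf Eh((w^t-w^*_{z^t})/\nu)$. Let $x_z$ be $\sqrt{n_z}$ times the average prediction of learner $z$. Jensen's inequality gives
$$R\ge\frac\nu5\sum_z\mathbf E_v\min\{(x_z-v_z)^2/\nu^2,\,n_z\}\ge\frac{s^2}{5\nu}\,\mathbf E_v\varphi_s(x,v).$$
Thus $\mathbf E_v\varphi_s(x,v)\le40\sqrt p\,R/s$.

**Step 2: The transcript yields an estimator.** Given $\Pi$, draw each $\hat v_z$ from the conditional law of $x_z$ given $\Pi$ under $P_{\bar v}$. By the rectangle property, $\hat v_z$ and $x_z$ have the same law under $P_{v^{(z)}}$.

Let $v\in U$. Call $z$ *near* if $|v_z-\bar v_z|\le8s$. At most $B(8s)=B(s)/8$ coordinates are not near. For near $z$, the Gaussian likelihood ratio $dP_{v^{(z)}}/dP_v$ has $L^p(P_v)$ norm
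$$\exp\big((p-1)(v_z-\bar v_z)^2/(2\nu^2)\big)\le e^{1/2}.$$
Put $f(x)=\min\{(x-v_z)^2/s^2,1\}$. By privacy and then Hölder's inequality,
$$\mathbf E_vf(\hat v_z)\le e\,\mathbf E_{v^{(z)}}f(\hat v_z)=e\,\mathbf E_{v^{(z)}}f(x_z)\le e^{3/2}\big(\mathbf E_vf(x_z)\big)^{1-1/p}.$$
Since $r^{1-1/p}\le e(r+e^{-p})$ for $r\geq0$, this is at most $13(\mathbf E_vf(x_z)+T^{-2})$.

By Step 1, the near coordinates therefore contribute at most $520\sqrt p\,(R+1)/s\le B(s)/80$ to $\mathbf E_v\varphi_s(\hat v,v)$. Applying Markov's inequality and adding the other coordinates gives
$$P_v\big[\varphi_s(\hat v,v)\le B(s)/4\big]\ge0.9.\tag{6}$$

**Step 3: The transcript carries little information.** Let $Q_v$ be the law of $\Pi$ under $P_v$. By the product form of its density,
$$\mathrm{KL}(Q_v\|Q_{\bar v})=\sum_z\mathrm{KL}(Q_v\|Q_{v^{(z)}}).$$
The two laws of task $z$'s labels have total variation distance $\delta_z\le\min\{|v_z-\bar v_z|/\nu,1\}$. Hence $Q_v-Q_{v^{(z)}}=\delta_z(Q'-Q'')$, where $Q'$ and $Q''$ arise from two other laws for the labels of task $z$.

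By privacy, the densities of $Q'$, $Q''$ and $Q_{v^{(z)}}$ are pairwise within a factor $e^\varepsilon$. So $|dQ_v/dQ_{v^{(z)}}-1|\le\delta_z(e^\varepsilon-1)$. Bounding KL by $\chi^2$, we obtain, for $v\in U$,
$$\mathrm{KL}(Q_v\|Q_{\bar v})\le3\varepsilon^2\varphi_{8s}(v,\bar v)\le\tfrac38\varepsilon^2B(s).\tag{7}$$

**Step 4: Packing.** Take $N\ge2$ points of $U$ with pairwise $\varphi_s>B(s)$. Their events in (6) are disjoint, so one of them has probability at most $1/N$ under $P_{\bar v}$. For the corresponding $v$, data processing gives
$$\mathrm{KL}(Q_v\|Q_{\bar v})\ge0.9\log N-0.33\ge0.4\log N.$$
By (7), $\log N\le\varepsilon^2B(s)$. A maximal family of such points is the required cover. ∎

**Chaining the covers.** Let $s_i=8^{-i}T$ and $B_i=B(s_i)$. Let $J=O(L)$ be least with $s_J\le1/T$.

Since $\varphi_{s_0}\le1/T\le B_0$ on $V$, a single point covers $V$ at scale $s_0$. Applying Lemma 5 repeatedly gives sets $V_i\subseteq V$ and maps $\pi_i:V\to V_i$ with $|V_0|=1$ and
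$$\varphi_{s_i}(v,\pi_i(v))\le B_i,\qquad \log|V_i|\le\tfrac87\varepsilon^2B_i.$$
Let $\mathrm{clip}_r$ clip every coordinate to $[-r,r]$, and define
$$a(v)=\pi_0(v)+\sum_{i=1}^J\mathrm{clip}_{9s_i}\big(\pi_i(v)-\pi_{i-1}(v)\big).$$

**The shared part.** The $i$-th summand has Euclidean norm
$$9s_i\sqrt{\varphi_{9s_i}(\pi_i(v),\pi_{i-1}(v))}\le18s_i\sqrt{B_i}.$$
It takes at most $|V_i||V_{i-1}|\le e^{2\varepsilon^2B_i}$ values. Therefore
$$\mathbf E\sup_{v\in V}\langle\gamma,a(v)\rangle\le\sum_{i=1}^J18s_i\sqrt{B_i}\cdot2\varepsilon\sqrt{B_i}=36\varepsilon J\bar R.$$

**The personal part.** Fix $v$ and $z$. Let $i$ be the first index with $|v_z-\pi_i(v)_z|>s_i$. We have $i\ge1$, since $\sqrt{n_z}\le s_0$. No earlier summand is clipped in coordinate $z$, so
$$|v_z-a(v)_z|\le s_{i-1}+9\sum_{j\ge i}s_j\le19s_i.$$
At most $B_i$ coordinates have first index $i$. A coordinate with no such index has error at most $s_J\le1/T$. Thus $\|v-a(v)\|_1\le19J\bar R+1$.

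**Combination.** Divide coordinate $z$ of each $a(v)$ by $\sqrt{n_z}$ and clip it to $[0,1]$. Clipping does not increase distances to $S^*$, and by Sudakov–Fernique it does not increase the Gaussian width. The resulting set $A$ shows that
$$\Gamma_\varepsilon(S^*,\mathbf n)\le55J\bar R+1\le CL^{3/2}(R+1).\qquad∎$$

## F Proof of Theorem 2

**Step 1: Phases.** Phase $j\ge0$ of a task consists of its instances $2^j,\dots,2^{j+1}-1$. In each phase, the task runs a fresh learner with $n=2^j$ and privacy $\varepsilon/L$. Each task has at most $L$ phases, so the protocol is $\varepsilon$-private. At most $T$ phases are opened in total. As before, we may assume Gaussian reports at a cost of 2.

The coordinator adds up the estimates $\hat F$ of all opened phases and obtains a function $H$. Up to a constant, $H$ is the cumulative surrogate loss plus one independent Gaussian noise function per opened phase. The law of each noise function is constant in time.

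For the analysis, write the noise of a phase $j$ as a sum of $2^j$ i.i.d. centered Gaussian *pieces*. There are at most $2T$ pieces in total. The slopes of a piece $\zeta$ have standard deviation $C_1L^5/\varepsilon$, and there are $M$ of them. Hence we can choose $B=CL^{11/2}/\varepsilon\geq2$ so that $\zeta'=\zeta\,\mathbf 1\{\zeta\text{ is }B\text{-Lipschitz}\}$ satisfies $\mathbf E\|\zeta-\zeta'\|_\infty\le1/T$. By symmetry, $\zeta'$ has mean zero.

**Step 2: The coordinator.** Let $A\subseteq S^*$ be a finite $1/T$-net in the supremum norm. For $H:A\to\mathbb R$, define $W_0(H)=\min_AH$ and
$$W_i(H)=\max_P\min_{z,f}\Big(W_{i-1}\big(H+f_z\big)-\mathbf E_{a\sim P}f(a_z)\Big),\qquad f_z(a)=f(a_z).$$
Here $P$ ranges over distributions on $A$. The function $f$ ranges over the $B$-Lipschitz functions that are linear on the grid cells, modulo additive constants, which cancel.

Each $W_i$ is 1-Lipschitz in the supremum norm, and $-W_{3T}(0)$ is the minimax regret bounded in (4). The coordinator starts with $i=3T$. It lowers $i$ by $2^j$ whenever a phase $j$ opens. In each round, it draws the advice from a maximizer $P$ for $W_i(H)$ and then lowers $i$ by one.

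**Step 3: Telescoping.** In a round, the choice of $P$ gives
$$\mathbf E\,\tilde l^t(a^t_{z^t})\le\mathbf EW_{i-1}(H+\tilde l^t_{z^t})-\mathbf EW_i(H).$$
For a new piece $\zeta$ of task $z$, take $f=\zeta'$ in the definition of $W_i$. The piece is independent of $H$ and $\zeta'$ has mean zero, so
$$0\le\mathbf EW_{i-1}(H+\zeta_z)-\mathbf EW_i(H)+1/T.$$
Any unused moves are filled with $f=0$.

These expectations depend only on the law of $H$, so they telescope. With $Z$ the total noise at the end,
$$\mathbf E\sum_t\tilde l^t(a^t_{z^t})\le\mathbf E\min_A(F_T+Z)-W_{3T}(0)+2\le\min_AF_T+CBL^{3/2}\big(\mathfrak R_{3T}(A)+1\big).$$
Lemma 3 and the choice of the net turn this into a regret bound, at an additional cost of at most 3.

Finally, $\mathfrak R_{3T}(A)\le3\mathfrak R_T(A)\le3R_\infty(S^*,T)$. For the last inequality, draw the signs $r_t$ in advance, follow any rule for the tasks, and use the losses $-r_tw$. Every algorithm then has expected loss zero. ∎

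## G Proof of Corollaries

**Corollary 1.** The losses $-r_tw$ with independent uniform signs show that
$$R_\infty(S^*,\mathbf n)\ge\mathbf E\sup_{w\in S^*}\sum_tr_tw_{z^t}.$$
By the contraction principle for Rademacher sums, the right-hand side is at least $G_{\mathbf n}(S^*)/\mathbf E\max_{t\le T}|\gamma_t|\ge cG_{\mathbf n}(S^*)/\sqrt L$. Now take $A=S^*$ in (1) and apply Theorem 1. ∎

**Corollary 2.** Put $k=\lfloor\varepsilon^{-2}\rfloor$, $x_z=\sqrt{n_z}$, $h=\sum_{z\le k}x_z$ and $\tau=(\sum_{z>k}n_z)^{1/2}$.

For the upper bound, obtain $A$ from $S^*$ by setting the coordinates $z\le k$ to zero. Its width is at most the expected maximum of a Gaussian random walk with total variance $\tau^2$, which is at most $\tau$. The distance term in (1) is at most $h$.

For the lower bound, take any finite $A$, and let $D$ be its distance term in (1). Choose $a,a'\in A$ nearest to $\mathbf 1$ and $\mathbf 0$, and set $b_z=x_z(a_z-a'_z)$. Then $\|x-b\|_1\le2D$ and $\|b\|_2\le\sqrt{2\pi}\,G_{\mathbf n}(A)$. Hence
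$$\langle u,x\rangle\le3\Gamma_\varepsilon(S^*,\mathbf n)\quad\text{whenever }\|u\|_\infty\le1\text{ and }\|u\|_2\le1/\varepsilon.$$
The indicator of the coordinates $z\le k$ gives $h\le3\Gamma_\varepsilon$. Suppose that $\tau>0$. If $x_{k+1}\le\varepsilon\tau$, the choice $u_z=x_z\mathbf 1\{z>k\}/(\varepsilon\tau)$ gives $\tau/\varepsilon\le3\Gamma_\varepsilon$. Otherwise, $\tau/\varepsilon<x_{k+1}/\varepsilon^2\le2h$. ∎

**Corollary 3.** Let $A$ consist of the vectors in $[0,1]^K$ whose entry $(i,j)$ depends only on the clusters of $i$ and $j$, for some partition into at most $k$ clusters. This set lies in the convex hull of at most $k^q2^{k^2}$ binary vectors. Hence $G_{\mathbf n}(A)\le\sqrt{2T(q\log k+k^2)}$.

Given $w\in S^*$, replace every item by a representative of its cluster, with the convention $w_{ii}=0$. The result lies in $A$. By the triangle inequality, each entry changes by at most $2\delta$. The distance term in (1) is therefore at most $2\delta\sqrt{KT}\le2\delta q\sqrt T$. ∎
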